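\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{case}{Case}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}
\title{Convex Co-Design of Control Barrier Functions and Safe Feedback Controllers: A Proof by Two Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a continuous-time linear system with unconstrained input, Wang, Margellos, Papachristodoulou and De Persis gave a semi-definite program whose solutions yield a quadratic control barrier function and an affine feedback avoiding a semi-algebraic obstacle. We prove their theorem by one substitution and two identities, with no auxiliary lemma. The proof does not use the block-diagonal structure that their program imposes on the barrier matrix, so this constraint can be deleted. On a triple integrator, deleting it turns an infeasible program into a feasible one. The same substitution proves their guarantees for bounded invariant ellipsoids, with or without input limits.
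\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{feedback} system is safe if its trajectories from the admissible initial states never leave a prescribed set $\mathcal S$. A control barrier function (CBF) certifies this through two properties: its zero super-level set $\mathcal B$ lies in $\mathcal S$, and some controller keeps the state in $\mathcal B$ \cite{prajna,wieland}. A joint search for the function and the controller is usually bilinear.

For linear systems, Wang, Margellos, Papachristodoulou and De Persis \cite{wang} carry out this search in a single convex program. Their main result \cite[Theorem 1]{wang} says that a solution of the program has both properties. The barrier is a quadratic function built from $\Omega^{-1}$, where the decision variable $\Omega$ may be indefinite. This accommodates obstacles that involve only part of the state.

The program is written in $\Omega$ and the conclusions in $\Omega^{-1}$. The proof in \cite{wang} converts the constraints into statements about inverse matrices, and then into inclusions between sets. We leave the constraints as they are and change the coordinates of the state instead. Both conclusions can then be read off from the constraints.

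\subsection{Motivating Case}
The original proof inverts $\Omega$ block by block, which requires $\Omega$ to be block diagonal. This requirement excludes some very simple problems.

\begin{case}[Relative degree three]\label{cas:1}
Let $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, and $\mathcal S=\{x\in\R^3:x_1^2\ge1\}$. The global program of \cite{wang} is infeasible for these data. Once the off-diagonal block of $\Omega$ is free, the program is feasible and certifies
\begin{equation}\label{eq:case}
b(x)=\tfrac13(x_1+x_3)^2-x_2^2-x_3^2-1,\qquad u(x)=-x_2 .
\end{equation}
Both claims are verified in Section \ref{sec:example}.
\end{case}

\subsection{Related Work}
The closest argument is the proof in \cite{wang}, which is the only earlier proof of the theorem that we have seen. For $\mathcal B\subseteq\mathcal S$, it takes a Schur complement, compares the exteriors of two ellipsoids, passes to their closures and lifts them to cylinders. It then applies the S-procedure, and compares $\mathcal B$ with one of the cylinders by block inversion. For invariance, it introduces a gain matrix, derives a matrix inequality in $\Omega^{-1}$, and transforms this by a congruence and a change of variables. All comparisons below refer to the March 2024 preprint. We have not examined the proofs in the journal version \cite{wangtac} or the thesis \cite{thesis}.

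A second group of works treats neighbouring problems. Fochesato et al.\ \cite{fochesato} develop convex co-design for discrete-time systems with disturbances. Mousavi et al.\ \cite{mousavi} give an exact test of whether a given positive definite quadratic form defines a CBF for the exterior of an ellipsoid, when the input is unconstrained.

A third group supplies the ideas that we use, all of which are classical. The parameterization of the gain as $Y\Omega^{-1}$ comes from quadratic stabilization \cite{bernussou,boyd}. Our variable $z=\Omega^{-1}(x-c)$ is the dual variable of that theory \cite{barmish}, and Legat and Jungers \cite{legat} express invariance of general convex sets through such normal vectors. For block-diagonal $\Omega$, our test vector is the one in the textbook proof of the Schur complement criterion. Certifying an inclusion by an identity with nonnegative terms is the principle behind the S-procedure and sum-of-squares methods \cite{parrilo}. The matrices $\Omega$ that we admit are the quasi-definite matrices of Vanderbei \cite{vanderbei}, whose invertibility is well known. No result of these works is assumed in the proofs.

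\subsection{Contribution}
Our main contribution is a proof of \cite[Theorem 1]{wang} consisting of the identities \eqref{eq:flow} and \eqref{eq:safe}. The first is the usual congruence computation in vector form, so the saving there is modest. The second replaces the whole containment argument. It uses no inverse of a block of $\Omega$ and no intermediate set. It also holds for any off-diagonal block, so the theorem follows for a larger convex program.

As a by-product, the same substitution proves the local result \cite[Theorem 2]{wang} without Farkas' lemma or the subsequent discriminant analysis. It also proves the input-constraint results \cite[Lemmas 3--5]{wang}, which concern the local design only. The programs and their guarantees, apart from the free off-diagonal block, are due to \cite{wang}.

\subsection{Organization}
Definitions are collected in Section \ref{sec:prelim}. The main theorem is proved in Section \ref{sec:global}, and the by-products in Sections \ref{sec:local} and \ref{sec:input}. Section \ref{sec:example} returns to Case \ref{cas:1}, and Section \ref{sec:conclusion} contains closing remarks.

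\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $(v,w)$ for the column vector obtained by stacking $v$ and $w$, and $I$ for an identity matrix. The symbols $\succ,\succeq,\prec,\preceq$ refer to definiteness, and are applied only to symmetric matrices. Given a splitting $n=\ol n+\ul n$, every $v\in\R^n$ is written $v=(\ol v,\ul v)$ with $\ol v\in\R^{\ol n}$ and $\ul v\in\R^{\ul n}$. When $\ul n=0$, terms containing an empty block are omitted. Following \cite{wang}, a function $b$ determines the sets $\mathcal B=\{x:b(x)\ge0\}$ and $\mathcal B^c=\{x:b(x)\le0\}$.

\subsection{Safety and CBF}
We adopt the notion of invariance in \cite[Definition 1]{wang}.

\begin{definition}\label{def:inv}
Let $\dot x=F(x)$ be a closed-loop system with $F$ locally Lipschitz, and let $\varphi$ be continuously differentiable. The set $\{x:\varphi(x)\ge0\}$ is \emph{control invariant} if $\frac{\partial\varphi}{\partial x}(x)F(x)\ge0$ at each of its boundary points.
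\end{definition}

We will obtain this inequality on all of $\R^n$. Then $\varphi$ is nondecreasing along every solution, so solutions that start in the set remain in it.

\subsection{Sum-of-Squares Programming}
The set of sums of squares of real polynomials in $x$ is denoted by $\Sigma[x]$. For a fixed degree, membership in $\Sigma[x]$ is a semi-definite constraint \cite{parrilo}. The proofs use only the fact that members of $\Sigma[x]$ are nonnegative.

\section{Convex Design for Linear Systems}
The system is $\dot x=Ax+Bu$, with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Until Section \ref{sec:input}, the input ranges over all of $\R^m$. Fix $c\in\R^n$ and $d\in\R^m$ with $Ac+Bd=0$. Such a $d$ exists exactly when $\operatorname{rank}[B,Ac]=\operatorname{rank}B$, which is the condition imposed in \cite{wang}. Write $x_c=x-c$. For a symmetric invertible $\Omega\in\R^{n\times n}$ and $Y\in\R^{m\times n}$, the barrier and the controller are
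\begin{equation}\label{eq:param}
b(x)=x_c^\top\Omega^{-1}x_c-1,\qquad u(x)=Y\Omega^{-1}x_c+d .
\end{equation}
Every proof below uses the substitution $z=\Omega^{-1}x_c$, under which
\begin{equation}\label{eq:sub}
x_c=\Omega z,\qquad b(x)=z^\top\Omega z-1,\qquad u(x)=Yz+d .
\end{equation}

\subsection{Global Design}\label{sec:global}
Let $s_1,\dots,s_o$ be polynomials in $\ol x$, and let the safe set be
\[
\mathcal S=\bigcup_{i=1}^o\{x\in\R^n:s_i(\ol x)\ge0\}.
\]
The design program has decision variables $\ol\Omega,R\in\R^{\ol n\times\ol n}$, $\ul\Omega\in\R^{\ul n\times\ul n}$, $X\in\R^{\ol n\times\ul n}$, $Y$, $\sigma_1,\dots,\sigma_o$ and $\epsilon$:
\begin{subequations}\label{eq:global}
\begin{align}
\min~&\operatorname{Tr}(\ol\Omega)\\
\text{subject to}~&\ol\Omega\succ0,\quad\ul\Omega\prec0,\quad R\succ0,\quad \sigma_1,\dots,\sigma_o\in\Sigma[\ol x],\quad\epsilon>0,\label{eq:signs}\\
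&\Omega=\begin{bmatrix}\ol\Omega&X\\X^\top&\ul\Omega\end{bmatrix},\label{eq:blocks}\\
&L:=A\Omega+BY+(A\Omega+BY)^\top\succeq0,\label{eq:L}\\
&M:=\begin{bmatrix}R&I\\I&\ol\Omega\end{bmatrix}\succeq0,\label{eq:M}\\
&p(\ol x):=1-\ol x_c^\top R\,\ol x_c+\sum_{i=1}^o\sigma_i(\ol x)s_i(\ol x)-\epsilon\in\Sigma[\ol x].\label{eq:p}
\end{align}
\end{subequations}
The program of \cite{wang} is \eqref{eq:global} with the additional constraint $X=0$. In that case $\Omega$ is clearly invertible. It is also invertible for any other $X$: if $\Omega w=0$, then
$0=(\ol w,-\ul w)^\top\Omega w=\ol w^\top\ol\Omega\,\ol w-\ul w^\top\ul\Omega\,\ul w$, and \eqref{eq:signs} forces $w=0$.

\begin{theorem}\label{th:global}
Take any feasible point of \eqref{eq:global}, and define $b$ and $u$ by \eqref{eq:param}. Then
\begin{enumerate}
\item $\mathcal B\subseteq\mathcal S$;
\item $\mathcal B$ is control invariant for $\dot x=Ax+Bu(x)$.
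\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$ and put $v=(\ol x_c,-\ol z)$. By \eqref{eq:sub} and \eqref{eq:blocks} we have $\ol x_c=\ol\Omega\,\ol z+X\ul z$, so
\[
v^\top Mv=\ol x_c^\top R\,\ol x_c-\ol z^\top\ol\Omega\,\ol z-2\ol z^\top X\ul z
=\ol x_c^\top R\,\ol x_c-1-b(x)+\ul z^\top\ul\Omega\,\ul z .
\]
Adding $p(\ol x)$ cancels the term in $R$ and leaves
\begin{equation}\label{eq:safe}
\sum_{i=1}^o\sigma_i(\ol x)s_i(\ol x)=\epsilon+b(x)+p(\ol x)+v^\top Mv+\ul z^\top(-\ul\Omega)\ul z .
\end{equation}
For $x\in\mathcal B$, the first term on the right is positive and the others are nonnegative. Since every $\sigma_i(\ol x)\ge0$, some $s_i(\ol x)$ is positive. This proves 1).

Next, $\frac{\partial b}{\partial x}(x)=2z^\top$, and $Ax+Bu(x)=(A\Omega+BY)z$ because $Ac+Bd=0$. Hence
\begin{equation}\label{eq:flow}
\frac{\partial b}{\partial x}(x)\,\bigl(Ax+Bu(x)\bigr)=z^\top Lz .
\end{equation}
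By \eqref{eq:L} this is nonnegative for every $x$, which proves 2).
\end{proof}

Every solution of the program in \cite{wang} is a feasible point of \eqref{eq:global}, with the same $b$ and $u$. Theorem \ref{th:global} therefore contains \cite[Theorem 1]{wang} in full. That theorem also assumes that $(A,B)$ is stabilizable, that the obstacle is bounded in $\ol x$, and that the point is optimal. None of these assumptions was needed.

\subsection{Local Design}\label{sec:local}
The local design of \cite{wang} places an invariant ellipsoid between an initial set and a polyhedral safe set,
\[
\mathcal I=\bigcap_{i=1}^l\{x:w_i(x)\ge0\},\qquad
\mathcal S=\bigcap_{i=1}^o\{x:a_i^\top x_c+1\ge0\},
\]
where the $w_i$ are polynomials and $a_i\in\R^n$. With $L$ the matrix defined in \eqref{eq:L}, the program is
\begin{subequations}\label{eq:local}
\begin{align}
\min~&\operatorname{Tr}(\Omega)\\
\text{subject to}~&\Omega\succ0,\quad R\succ0,\quad Y\in\R^{m\times n},\quad\sigma_1,\dots,\sigma_l\in\Sigma[x],\\
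&L\preceq0,\qquad M':=\begin{bmatrix}R&I\\I&\Omega\end{bmatrix}\succeq0,\\
&q(x):=1-x_c^\top Rx_c-\sum_{i=1}^l\sigma_i(x)w_i(x)\in\Sigma[x],\\
&1-a_i^\top\Omega a_i\ge0,\quad i=1,\dots,o.
\end{align}
\end{subequations}

\begin{theorem}[{\cite[Theorem 2]{wang}}]\label{th:local}
Take any feasible point of \eqref{eq:local}, and define $b$ and $u$ by \eqref{eq:param}. Then
\begin{enumerate}
\item $\mathcal I\subseteq\mathcal B^c\subseteq\mathcal S$;
\item $\mathcal B^c$ is control invariant for $\dot x=Ax+Bu(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $v=(x_c,-z)$, the substitution \eqref{eq:sub} gives $v^\top M'v=x_c^\top Rx_c-1-b(x)$. Hence
\[
-b(x)=q(x)+v^\top M'v+\sum_{i=1}^l\sigma_i(x)w_i(x),
\]
which is nonnegative on $\mathcal I$. Expanding $(z+a_i)^\top\Omega(z+a_i)$ with \eqref{eq:sub} gives
\[
2(a_i^\top x_c+1)=(z+a_i)^\top\Omega(z+a_i)+(1-a_i^\top\Omega a_i)-b(x),
\]
which is nonnegative on $\mathcal B^c$. This proves 1). Claim 2) follows from \eqref{eq:flow} and $L\preceq0$, with $\varphi=-b$ in Definition \ref{def:inv}.
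\end{proof}

\subsection{Input Constraints}\label{sec:input}
Three input sets are treated in \cite{wang}: $\mathcal U_1=\{u:\|u\|_2^2\le\zeta\}$, $\mathcal U_2=\{u:\|u\|_\infty^2\le\zeta\}$ and $\mathcal U_3=\{u:Hu\le h\}$. Each is enforced by adding matrix inequalities to \eqref{eq:local}, and these share a common form.

Fix a tolerance $\varepsilon>0$, and let $H_i$ be the $i$-th row of $H$. For a scalar $\mu$ and a matrix $Z\in\R^{m\times n}$, put
\[
\Pi_\mu(Z)=\begin{bmatrix}\Omega&Z^\top d&Z^\top\\ d^\top Z&\mu(\zeta-\varepsilon-d^\top d)&0\\ Z&0&\mu I\end{bmatrix},\qquad
\Xi_\mu^i=\begin{bmatrix}\Omega&Y^\top H_i^\top\\H_iY&\mu(2h_i-2H_id-\varepsilon)\end{bmatrix}.
\]
If $N$ is either of these matrices, let $E$ be the matrix of the same size whose only nonzero entry is $E_{n+1,n+1}=1$, and put
\[
\Gamma_\mu(N)=\begin{bmatrix}N&\mu E\\\mu E&I\end{bmatrix}.
\]
Finally, let $O_i\in\R^{m\times m}$ be the orthogonal projection onto the $i$-th coordinate axis.

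\begin{lemma}[{\cite[Lemmas 3--5]{wang}}]
In the setting of Theorem \ref{th:local}, the following hold for all $x\in\mathcal B^c$.
\begin{enumerate}
\item If $\Gamma_\mu(\Pi_\mu(Y))\succeq0$ for some $\mu>0$, then $u(x)\in\mathcal U_1$.
\item If each $i$ has some $\mu>0$ with $\Gamma_\mu(\Pi_\mu(O_iY))\succeq0$, then $u(x)\in\mathcal U_2$.
\item If each $i$ has some $\mu>0$ with $\Gamma_\mu(\Xi^i_\mu)\succeq0$, then $u(x)\in\mathcal U_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a vector $y$ with $y_{n+1}=-1$, the quadratic form of $\Gamma_\mu(N)$ at $(y,-\mu Ey)$ equals $y^\top Ny-\mu^2$. Take $y=(\mu z,-1,-Zz)$ when $N=\Pi_\mu(Z)$, and $y=(\mu z,-1)$ when $N=\Xi_\mu^i$. By \eqref{eq:sub}, the condition $\Gamma_\mu(N)\succeq0$ then gives, respectively,
\begin{align*}
0&\le\mu^2b(x)+\mu\bigl(\zeta-\varepsilon-\|Zz+d\|_2^2\bigr),\\
0&\le\mu^2b(x)+\mu\bigl(2h_i-2H_iu(x)-\varepsilon\bigr).
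\end{align*}
Recall that $b(x)\le0$. The first line with $Z=Y$ proves 1). With $Z=O_iY$ it proves 2), because $u_i(x)$ is the $i$-th entry of $O_iYz+d$. The second line proves 3).
\end{proof}

\section{Analytical Example}\label{sec:example}
In Case \ref{cas:1} we have $\ol x=x_1$, $\ul x=(x_2,x_3)$ and $s_1(\ol x)=x_1^2-1$. The input acts only on the third state, so for every $Y$,
\[
L_{11}=2\Omega_{12},\qquad L_{12}=\Omega_{22}+\Omega_{13}.
\]
If $X=[\Omega_{12}~\Omega_{13}]=0$, then $L_{11}=0$ and $L_{12}=\Omega_{22}<0$. The leading $2\times2$ minor of $L$ is then negative, contradicting \eqref{eq:L}. The program of \cite{wang} is therefore infeasible, whatever the centre $c$ and the degree of $\sigma_1$.

With $X$ free, take $c=0$, $d=0$ and
\[
\Omega=\begin{bmatrix}2&0&1\\0&-1&0\\1&0&-1\end{bmatrix},\qquad
Y=\begin{bmatrix}0&1&0\end{bmatrix},\qquad R=\sigma_1=\epsilon=\tfrac12 .
\]
Then \eqref{eq:signs} holds, and
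\[
A\Omega+BY=\begin{bmatrix}0&-1&0\\1&0&-1\\0&1&0\end{bmatrix},\qquad L=0,\qquad
M=\begin{bmatrix}\tfrac12&1\\1&2\end{bmatrix}\succeq0,\qquad p=0 .
\]
So this point is feasible for \eqref{eq:global}. Here $z=\bigl(\tfrac13(x_1+x_3),\,-x_2,\,\tfrac13(x_1-2x_3)\bigr)$, and \eqref{eq:sub} yields \eqref{eq:case}. Identity \eqref{eq:safe} becomes
\[
\tfrac12(x_1^2-1)=\tfrac12+b(x)+x_2^2+\tfrac16(x_1-2x_3)^2 ,
\]
and \eqref{eq:flow} says that $b$ is constant along closed-loop trajectories.

\section{Conclusion}\label{sec:conclusion}
In the variable $z=\Omega^{-1}(x-c)$, the two claims of the co-design theorem of \cite{wang} follow from two identities whose terms have the signs prescribed by the program. The argument shows that the barrier matrix need not be block diagonal, and the triple integrator shows that this enlarges the class of feasible problems. We have not characterized the systems for which \eqref{eq:global} is feasible, nor treated input limits in the global design.

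\begin{thebibliography}{99}
\bibitem{prajna} S. Prajna and A. Jadbabaie, ``Safety verification of hybrid systems using barrier certificates,'' in \emph{Hybrid Systems: Computation and Control}, Springer, 2004, pp. 477--492.

\bibitem{wieland} P. Wieland and F. Allg\"ower, ``Constructive safety using control barrier functions,'' \emph{IFAC Proceedings Volumes}, vol. 40, no. 12, pp. 462--467, 2007.

\bibitem{wang} H. Wang, K. Margellos, A. Papachristodoulou, and C. De Persis, ``Convex co-design of control barrier functions and safe feedback controllers under input constraints,'' arXiv:2403.11763, March 2024.

\bibitem{wangtac} H. Wang, K. Margellos, A. Papachristodoulou, and C. De Persis, ``Convex co-design of control barrier functions and state feedback controllers for linear systems with input constraints,'' \emph{IEEE Transactions on Automatic Control}, doi:10.1109/TAC.2025.3638061.

\bibitem{thesis} H. Wang, \emph{Convex and Distributed Safety Analysis and Design for Control Systems}. DPhil thesis, University of Oxford, 2024.

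\bibitem{fochesato} M. Fochesato, H. Wang, A. Papachristodoulou, and P. Goulart, ``Synthesis of safety certificates for discrete-time uncertain systems via convex optimization,'' arXiv:2505.08559, 2025.

\bibitem{mousavi} S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, ``Feasibility and explicit safety filters for control barrier functions in linear systems,'' arXiv:2604.04235, 2026.

\bibitem{bernussou} J. Bernussou, P. L. D. Peres, and J. C. Geromel, ``A linear programming oriented procedure for quadratic stabilization of uncertain systems,'' \emph{Systems \& Control Letters}, vol. 13, no. 1, pp. 65--72, 1989.

\bibitem{boyd} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{barmish} B. R. Barmish, ``Necessary and sufficient conditions for quadratic stabilizability of an uncertain system,'' \emph{Journal of Optimization Theory and Applications}, vol. 46, no. 4, pp. 399--408, 1985.

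\bibitem{legat} B. Legat and R. M. Jungers, ``Geometric control of algebraic systems,'' arXiv:2101.06990, 2021.

\bibitem{parrilo} P. A. Parrilo, \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, California Institute of Technology, 2000.

\bibitem{vanderbei} R. J. Vanderbei, ``Symmetric quasidefinite matrices,'' \emph{SIAM Journal on Optimization}, vol. 5, no. 1, pp. 100--113, 1995.
\end{thebibliography}
\end{document}
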